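\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\res}{\operatorname{res}}

\title[The best weight in functional a posteriori estimates]{On the best weight in functional a posteriori estimates for elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the gap in the cost functional of a box constrained elliptic optimal control problem bounds the energy error of the state. In Wolfmayr's functional estimates, this error carries a weight proportional to the cost parameter $\lambda$, whatever the constraints are. We prove that, for every $\lambda\ge0$, the best weight $\gamma$ satisfies $4/j^2\le\gamma\kappa\le2$ whenever $\kappa$ is finite, and vanishes otherwise. Here $\kappa$ is a supremum of weighted Friedrichs constants given by the projection formula, and $j$ is the first positive zero of the Bessel function $J_1$. Both constants are optimal. A larger weight requires an additive remainder. We obtain the best remainder, up to a factor $32$ in the weight, by convex minimization over auxiliary fluxes. This gives guaranteed bounds for the cost and the error without assumptions on the exact solution. Minimized over its free variables, the error bound is uniformly equivalent to the error as long as $\kappa$ stays bounded. For bounded control data, and under a weak form of the usual structural assumption, we also find the exact order of $\gamma$ as $\lambda\to0$.
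\end{abstract}

\maketitle

\section{Introduction}

The distributed control of an elliptic equation under box constraints is the model problem of PDE-constrained optimization, see \cite{Tro}. Its cost functional contains a parameter $\lambda$, which is often small and vanishes in bang-bang problems. It therefore matters how error estimates depend on $\lambda$.

A general framework for residual-type a posteriori estimates is given in \cite{KRS}. Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} reduced the gap between the upper and lower bounds to $O(\lambda^{-1/2})$ in a rescaled metric, and showed that mesh refinement counteracts it. For $\lambda=0$, estimators are analyzed in \cite{Fui,FJ} under structural or growth assumptions on the exact solution. Functional type estimates \cite{Rep} are guaranteed and hold for arbitrary conforming approximations. Majorants for the cost functional go back to \cite{GHR}, and two-sided bounds for $\lambda>0$ were derived by Mali \cite{Mal} and Wolfmayr \cite{Wol}.

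In \cite{Wol}, the error of a control $v$ is also measured by
\begin{equation}\label{norm}
 \tfrac12\|y(v)-y(u)\|^2+\gamma\int_\Omega\nu\,|\nabla (y(v)-y(u))|^2\,dx ,
\end{equation}
with an equivalent form of the gradient term. Here $u$ is the optimal control, $y(\cdot)$ the state and $\nu$ the diffusion coefficient. The weight $\gamma$ is a multiple of $\lambda$, and its reciprocal appears in the minorant. The same weight is used with and without constraints, because the variational inequality enters only through its sign. We ask what this discarded term is worth. \emph{What is the largest weight for which the cost gap bounds \eqref{norm}, what is the price of a larger one, and can both be computed?}

We answer these questions for all $\lambda\ge0$, for measurable coefficients, and for arbitrary box constraints. It suffices to shift the adjoint state by constants and to record the response of the projection formula. The weighted Friedrichs constants of these responses determine the best weight up to optimal universal constants (Theorem~\ref{thm:weight} and Proposition~\ref{prop:sharp}). The same responses determine the best remainder for every weight, up to a factor $32$ in the weight (Theorem~\ref{thm:rem}). The resulting error majorant is always guaranteed. With optimal free variables, its efficiency constant depends only on the Friedrichs constant and on a positive lower bound for the best weight (Theorems~\ref{thm:apost} and \ref{thm:eff}). Such a lower bound is necessary for the uniform efficiency of the energy norm residuals and, in two and three dimensions, also for their uniform reliability (Theorem~\ref{thm:nec}).

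For $\lambda=0$, the closest earlier results are growth estimates in $L^1$ under a measure condition on the level sets of the adjoint state, see \cite{WW11,DH,CWW}, and second-order conditions for bang-bang controls, see \cite{CW,Wac}. Related differentiability properties of the $L^1$-norm and of the signum function in Sobolev spaces are proved in \cite{CM,WW25} under regularity assumptions on the switching set. We will see that the measure condition is neither necessary nor sufficient for a positive weight. Our main tool is Maz'ya's truncation method \cite[Chapter~2]{Maz}. His capacitary inequality would give the constant $1/8$ in place of $4/j^2$; the optimal constant uses the monotonicity of the projection formula. We also use an interchange of suprema as in \cite{Tol}, and the classical idea of bounding Friedrichs constants by vector fields \cite{Her}.

Section~\ref{sec:prob} introduces the problem. The best weight is determined in Section~\ref{sec:weight}, and the remainder in Section~\ref{sec:rem}. Section~\ref{sec:apost} contains the a posteriori estimates, Section~\ref{sec:limit} treats the limit $\lambda\to0$, and Section~\ref{sec:concl} concludes.

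\section{The Elliptic Optimal Control Problem}\label{sec:prob}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $\nu$ be measurable with $0<\underline\nu\le\nu\le\overline\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. On $V=H^1_0(\Omega)$ we use
\[
 a(y,\phi)=\int_\Omega\nu\nabla y\cdot\nabla\phi\,dx,\qquad \|\phi\|_\nu^2=a(\phi,\phi),
\]
and we fix a Friedrichs constant $c_F$ with $\|\phi\|\le c_F\|\phi\|_\nu$. For $w\in L^2(\Omega)$, let $Sw\in V$ solve $a(Sw,\phi)=(w,\phi)$ for all $\phi\in V$. The dual norm of $w$ is $\|w\|_*=\|Sw\|_\nu$.

Let $\lambda\ge0$ and $f,y_d,u_d,u_a,u_b\in L^2(\Omega)$, where $u_a\le u_b$ and $u_a\not\equiv u_b$. We minimize
\[
 \J(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\lambda2\|v-u_d\|^2,\qquad y(v)=S(f+v),
\]
over $\Uad=\{v\in L^2(\Omega):u_a\le v\le u_b\}$. Since $S$ is injective, there is a unique solution $u$. We put $y=y(u)$, $p_\eta=S(\eta-y_d)$ for $\eta\in V$, and $p=p_y$.

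For $\zeta\in L^2(\Omega)$, let $v_\zeta$ be a minimizer over $\Uad$ of
\[
 H_\zeta(v)=(\zeta,v)+\tfrac\lambda2\|v-u_d\|^2 .
\]
If $\lambda>0$, then $v_\zeta$ is the pointwise projection of $u_d-\zeta/\lambda$ onto $[u_a,u_b]$. If $\lambda=0$, then $v_\zeta=u_a$ where $\zeta>0$ and $v_\zeta=u_b$ where $\zeta<0$. On $\{\zeta=0\}$ any admissible values are allowed, and we regard their choice as part of the approximation $\zeta$. The optimality condition says that $u$ minimizes $H_p$, and we take $v_p=u$. We set
\begin{equation}\label{D}
 D_\zeta(v)=H_\zeta(v)-H_\zeta(v_\zeta)
 =\bigl(\zeta+\lambda(v_\zeta-u_d),v-v_\zeta\bigr)+\tfrac\lambda2\|v-v_\zeta\|^2
 \ge\tfrac\lambda2\|v-v_\zeta\|^2 .
\end{equation}

\subsection*{Weights and remainders}
Expanding the squares gives
\begin{equation}\label{gap}
 \J(v)-\J(u)=\tfrac12\|y(v)-y\|^2+D_p(v)\qquad\forall\,v\in\Uad .
\end{equation}
For $\zeta\in V$ and $\gamma\ge0$ we define the \emph{best remainder} and the \emph{best weight} by
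\[
 \delta_\zeta(\gamma)=\sup_{v\in\Uad}\bigl\{\gamma\|v-v_\zeta\|_*^2-D_\zeta(v)\bigr\},\qquad
 \gamma_\zeta=\max\{\gamma\ge0:\delta_\zeta(\gamma)=0\}.
\]
The function $\delta_\zeta$ is nonnegative and nondecreasing. By \eqref{gap}, $\delta_p(\gamma)$ is the least constant that must be added to the cost gap in order to bound \eqref{norm} for all $v\in\Uad$. Thus $\gamma_p$ is the weight we asked for. Inequality \eqref{D} gives $\gamma_\zeta\ge\lambda/(2c_F^2)$.

\begin{remark}
For $\nu=1$, \cite[Theorem~5]{Wol} states the weight $2\lambda/c_F^2$, with an additional term that vanishes for the exact state and flux of $v$. This weight is too large by a factor $4$, because the proof uses the triangle inequality for squares with the constant $1/2$ instead of $2$. Indeed, let $c_F$ be optimal, let the constraints be uniformly inactive, and let $v-u$ be a small first eigenfunction. Then $D_p(v)=\lambda\|v-u\|_*^2/(2c_F^2)$.
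\end{remark}

\section{The Best Weight}\label{sec:weight}

Fix $\zeta\in V$. The response of the control to a constant shift $t\ne0$ is
\[
 g_t=|v_{\zeta+t}-v_\zeta| ,
\]
where, for $\lambda=0$, we take $v_{\zeta+t}=u_a$ on $\{\zeta+t=0\}$. We have $0\le g_t\le u_b-u_a$, and $g_t(x)$ is nondecreasing in $|t|$ on each half-line. We put
\[
 \Lambda(g)=\sup_{0\ne\phi\in V}\frac{\int_\Omega g\phi^2\,dx}{\|\phi\|_\nu^2},\qquad
 \kappa_\zeta=\sup_{t\ne0}\frac{\Lambda(g_t)}{|t|}\in(0,\infty].
\]
Since $V\subset L^4(\Omega)$, the weighted Friedrichs constant $\Lambda(g)$ is finite for $g\in L^2(\Omega)$. We first rewrite the remainder in terms of
\[
 B_\zeta(\sigma)=\sup_{v\in\Uad}\{-(\sigma,v-v_\zeta)-D_\zeta(v)\}
 =H_{\zeta+\sigma}(v_\zeta)-\min_{\Uad}H_{\zeta+\sigma},\qquad\sigma\in V .
\]

\begin{lemma}\label{lem:dual}
For $\sigma\in V$ and $\gamma>0$,
\begin{equation}\label{dual}
 B_\zeta(\sigma)=\int_\Omega\Bigl|\int_0^{\sigma(x)}g_t(x)\,dt\Bigr|\,dx,\qquad
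 \delta_\zeta(\gamma)=\sup_{\sigma\in V}\Bigl\{B_\zeta(\sigma)-\frac{\|\sigma\|_\nu^2}{4\gamma}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $x$, the function $h(s)=\min_{u_a\le\xi\le u_b}\{s\xi+\frac\lambda2(\xi-u_d)^2\}$ is concave and Lipschitz. For almost every $s$, its derivative is the minimizing $\xi$. Hence the integrand of $B_\zeta(\sigma)$ is
\[
 h(\zeta)+\sigma v_\zeta-h(\zeta+\sigma)=\int_0^\sigma(v_\zeta-v_{\zeta+t})\,dt ,
\]
and $v_\zeta-v_{\zeta+t}$ has the sign of $t$. For the second formula, insert
$\gamma\|w\|_*^2=\sup_\sigma\{-(\sigma,w)-\|\sigma\|_\nu^2/(4\gamma)\}$
into the definition of $\delta_\zeta$ and interchange the suprema.
\end{proof}

Let $j=3.8317\ldots$ be the first positive zero of $J_1$. We define a truncation $\psi$ by
\[
 \psi(2r^2)=\frac{r^2J_2(jr)}{J_2(j)}\quad(0\le r\le1),\qquad
 \psi=0\ \text{ on }(-\infty,0],\qquad \psi=1\ \text{ on }[2,\infty).
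\]
Then $\psi'(2r^2)=jrJ_1(jr)/(4J_2(j))\ge0$, so $\psi$ is Lipschitz and $0\le\psi\le1$. Lommel's formula
$\int_0^1rJ_n(jr)^2dr=\frac12(J_n^2-J_{n-1}J_{n+1})(j)$
gives the value $\frac12J_2(j)^2$ for both $n=1$ and $n=2$. The substitution $s=2r^2$ therefore yields
\begin{equation}\label{psi}
 \int_0^\infty\frac{\psi(s)^2}{s^2}\,ds=\frac12+\frac12=1,\qquad
 \int_0^\infty\frac{\psi'(s)^2}{s}\,ds=\frac{j^2}{16}.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $k>0$ and $0\le\mu\in L^1(\mathbb R)$. Suppose that
\[
 \int_\Omega g_t\phi^2\,dx\le\mu(t)+k|t|\,\|\phi\|_\nu^2
\]
for all $t\ne0$ and all $\phi\in V$ with $0\le\phi\le1$. Then $\delta_\zeta\bigl(4/(j^2k)\bigr)\le\int_{\mathbb R}\mu\,dt$.
\end{lemma}

\begin{proof}
Let $\sigma\in V$ and $\phi_t=\psi(\sigma/t)\in V$. At a point where $\sigma>0$, the first identity in \eqref{psi} gives $\int_0^\infty\phi_t^2\,dt=\sigma$. Therefore
\[
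 \int_0^\infty g_t\phi_t^2\,dt-\int_0^\sigma g_t\,dt
 =\int_0^\infty(g_t-g_\sigma)\bigl(\phi_t^2-\one_{\{t<\sigma\}}\bigr)\,dt\ge0,
\]
because the two factors have the same sign. Points where $\sigma<0$ are treated in the same way with $t<0$. The second identity in \eqref{psi} gives
$\int_{\mathbb R}|t|\,|\nabla\phi_t|^2dt=\frac{j^2}{16}|\nabla\sigma|^2$ almost everywhere. Hence
\[
 B_\zeta(\sigma)\le\int_{\mathbb R}\int_\Omega g_t\phi_t^2\,dx\,dt
 \le\int_{\mathbb R}\mu\,dt+\frac{j^2k}{16}\|\sigma\|_\nu^2 ,
\]
and \eqref{dual} completes the proof.
\end{proof}

\begin{theorem}\label{thm:weight}
For every $\lambda\ge0$ and $\zeta\in V$, with the convention $1/\infty=0$,
\begin{equation}\label{main}
 \frac{4}{j^2\kappa_\zeta}\le\gamma_\zeta\le\frac{2}{\kappa_\zeta}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:trunc} with $\mu=0$ and $k=\kappa_\zeta$.

For the upper bound we may assume $\gamma_\zeta>0$. Then $B_\zeta(\sigma)\le\|\sigma\|_\nu^2/(4\gamma_\zeta)$ on $V$. Let $\chi(r)=r^2$ for $0\le r\le1$ and $\chi(r)=1+2\log r$ for $r\ge1$. This function is Lipschitz, and $\int_0^\infty\chi'(r)^2r^{-1}dr=4$. Given $\phi\in V$, $t\ne0$ and $s>0$, take $\sigma=t\chi(|\phi|/s)$. By \eqref{dual} and monotonicity, $B_\zeta(\sigma)\ge\int_\Omega g_t(|\sigma|-|t|)_+dx$. Thus
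\[
 2|t|\int_{\{|\phi|>s\}} g_t\log\frac{|\phi|}{s}\,dx
 \le\frac{t^2}{4\gamma_\zeta s^2}\int_\Omega\nu\,\chi'(|\phi|/s)^2|\nabla\phi|^2dx .
\]
We multiply by $s$ and integrate over $(0,\infty)$. This gives
$\frac{|t|}2\int_\Omega g_t\phi^2dx\le t^2\|\phi\|_\nu^2/\gamma_\zeta$, that is, $\Lambda(g_t)\le2|t|/\gamma_\zeta$.
\end{proof}

\begin{proposition}\label{prop:sharp}
Neither constant in \eqref{main} can be improved, even for $d=1$, $\nu=1$, $\lambda>0$ and $\zeta=p$.
\end{proposition}

\begin{proof}
Let $\Omega=(0,2\ell)$ with $\ell>1$, let $f=u_d=u_a=0$, and let $u_b$ vanish outside $[1,\ell]$. Let $p\in V$ be smooth on $\overline\Omega$ and positive in $\Omega$, and put $y_d=p''$. For every $\lambda\ge0$, the control $u=0$ is optimal and has the adjoint state $p$. For $t>0$ we have $g_t=0$. As $\lambda\downarrow0$, the function $g_{-t}$ increases to its value $u_b\one_{\{p<t\}}$ at $\lambda=0$. By monotone convergence and \eqref{dual}, $\kappa_p$ and $1/\gamma_p$ converge to their values at $\lambda=0$. So it suffices to consider $\lambda=0$.

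\emph{The upper constant.} Let $p=1$ and $u_b=x^{-2}$ on $[1,\ell]$. Then $\kappa_p=\Lambda(u_b)$, which tends to Hardy's constant $4$ as $\ell\to\infty$. Extend $\sigma\in V$ by zero. If $\sigma\le1$, then $B_p(-\sigma)=0$. Otherwise, let $x_0$ be the first point at which $\sigma=1$. Integrating by parts and using $1/x_0\le\int_0^{x_0}\sigma'^2dx$, we find
\[
 B_p(-\sigma)\le\int_{x_0}^\infty\frac{(\sigma-1)_+}{x^2}\,dx
 \le\int_{x_0}^\infty\frac{|\sigma'|}{x}\,dx
 \le\frac1{2x_0}+\frac12\int_{x_0}^\infty\sigma'^2dx\le\frac12\|\sigma\|_\nu^2 .
\]
Hence $\gamma_p\ge1/2$ and $\gamma_p\kappa_p\to2$.

\emph{The lower constant.} Let $p=\sqrt x$ and $u_b=x^{-3/2}$ on $[1,\ell]$. The function $W(x)=\psi(2\sqrt x/t)$ is positive and $C^1$ on $(0,\infty)$. Substituting $x=t^2r^4$ and using $\frac{d}{dr}(J_1(jr)/r)=-jJ_2(jr)/r$, we obtain
\[
 -W''=\frac{j^2}{16t}\,x^{-3/2}\,\one_{\{x<t^2\}}\,W .
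\]
Testing with $\phi^2/W$, where $\phi\in C_c^\infty(\Omega)$, gives $\Lambda(g_{-t})\le16t/j^2$. Thus $\kappa_p\le16/j^2$. Now let $\sigma\in V$ be equal to $-2\sqrt x$ on $[1,\ell]$ and affine on the two remaining intervals. Then $B_p(\sigma)=\log\ell$ and $\|\sigma\|_\nu^2=\log\ell+8$. It follows that $\gamma_p\kappa_p\le4j^{-2}(1+8/\log\ell)$.
\end{proof}

\section{Majorants for the Remainder}\label{sec:rem}

Theorem~\ref{thm:weight} alone does not suffice for a posteriori estimates. For example, if $\lambda=0$ and a finite element function $\zeta$ vanishes on one element on which $u_a<u_b$, then $\gamma_\zeta=0$, however accurate $\zeta$ is. We therefore need weights above $\gamma_\zeta$ and a computable bound for their remainder. For $0\le g\in L^2(\Omega)$ and $k>0$, let
\begin{equation}\label{m}
 m(g,k)=\inf_{\bb\in H(\dv,\Omega)}\int_\Omega\Bigl(g+\frac{|\bb|^2}{k\nu}-\dv\bb\Bigr)_+dx .
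\end{equation}
This is a convex problem, and every flux $\bb$ gives an upper bound.

\begin{lemma}\label{lem:m}
We have $m(g,k)=\max\bigl\{\int_\Omega g\phi^2dx-k\|\phi\|_\nu^2:\ \phi\in V,\ 0\le\phi\le1\bigr\}$.
\end{lemma}

\begin{proof}
Put $Q(\omega,\bb)=\int_\Omega\omega|\bb|^2/(k\nu)\,dx$. If $\phi\in V$ and $0\le\phi\le1$, then
\[
 (\phi^2,\dv\bb)=-2\int_\Omega\phi\,\bb\cdot\nabla\phi\,dx\le Q(\phi^2,\bb)+k\|\phi\|_\nu^2 .
\]
This proves $m(g,k)\ge\int_\Omega g\phi^2dx-k\|\phi\|_\nu^2$.

The integral in \eqref{m} is the maximum of $(\omega,g)+Q(\omega,\bb)-(\omega,\dv\bb)$ over the weak-$*$ compact set $\{\omega\in L^\infty(\Omega):0\le\omega\le1\}$. This expression is linear and weak-$*$ continuous in $\omega$, and convex in $\bb$. By the minimax theorem \cite{Fan}, there is an $\omega$ in this set such that
\[
 (\omega,\dv\bb)\le Q(\omega,\bb)+K\quad\forall\,\bb\in H(\dv,\Omega),\qquad K=(\omega,g)-m(g,k).
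\]
Scaling $\bb$ gives $(\omega,\dv\bb)^2\le4KQ(\omega,\bb)$. By the Riesz theorem, there is $\boldsymbol h\in L^2(\Omega)^d$ with
\[
 (\omega,\dv\bb)=-2\int_\Omega\sqrt\omega\,\boldsymbol h\cdot\bb\,dx\quad\forall\,\bb\in H(\dv,\Omega),\qquad
 k\int_\Omega\nu|\boldsymbol h|^2dx\le K .
\]
Since no boundary condition is imposed on $\bb$, we get $\omega\in V$ and $\nabla\omega=2\sqrt\omega\,\boldsymbol h$. The gradients of $\sqrt{\omega+\varepsilon}-\sqrt\varepsilon\in V$ are bounded by $|\boldsymbol h|$. Letting $\varepsilon\to0$, we see that $\phi=\sqrt\omega$ belongs to $V$ and satisfies $k\|\phi\|_\nu^2\le K$. So $\phi$ attains the value $m(g,k)$.
\end{proof}

With the dyadic levels $\mathbb T=\{\pm2^i:i\in\mathbb Z\}$, we define
\begin{equation}\label{dplus}
 \delta^\oplus_\zeta(\gamma)=\sum_{t\in\mathbb T}\frac{|t|}2\,m\Bigl(g_t,\frac{|t|}{8\gamma}\Bigr).
\end{equation}

\begin{theorem}\label{thm:rem}
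For every $\lambda\ge0$, $\zeta\in V$ and $\gamma>0$,
\[
 \delta_\zeta(\gamma)\le\delta^\oplus_\zeta(\gamma)\le\delta_\zeta(32\gamma).
\]
\end{theorem}

\begin{proof}
Write $m_t=m(g_t,|t|/(8\gamma))$. For $t\in\mathbb T$ and $s/t\in(\frac12,1]$, put $\mu(s)=m_t$. For such $s$ we have $g_s\le g_t$ and $|t|/(8\gamma)\le|s|/(4\gamma)$. By Lemma~\ref{lem:m}, the hypothesis of Lemma~\ref{lem:trunc} holds with $k=1/(4\gamma)$, and $\int\mu=\delta_\zeta^\oplus(\gamma)$. Since $j^2<16$, the first inequality follows.

For the second, let $T$ be a finite set of positive levels. For $t\in T$, let $\phi_t$ be a maximizer in Lemma~\ref{lem:m}, and put $\xi_{t,s}=\min\{\phi_t^2/s^2,1\}\in V$ for $0<s<1$. Fubini's theorem gives
\[
 \int_0^1\int_{\{\phi_t\ge s\}}g_t\,dx\;2s\,ds=\int_\Omega g_t\phi_t^2\,dx,\qquad
 \int_0^1\|\xi_{t,s}\|_\nu^2\,2s\,ds\le4\|\phi_t\|_\nu^2 .
\]
Hence there is an $s$ for which $\xi_t=\xi_{t,s}$ satisfies
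\[
 \int_{\{\xi_t=1\}}g_t\,dx-\frac{t}{32\gamma}\|\xi_t\|_\nu^2\ge m_t .
\]
Put $\sigma=\max_{t\in T}2t\xi_t$. Then $\|\sigma\|_\nu^2\le\sum_t4t^2\|\xi_t\|_\nu^2$. Moreover, $\sigma\ge2t$ on $\{\xi_t=1\}$, and the intervals $(t,2t)$ are disjoint. So \eqref{dual} gives $B_\zeta(\sigma)\ge\sum_tt\int_{\{\xi_t=1\}}g_t\,dx$, and
\[
 \delta_\zeta(32\gamma)\ge B_\zeta(\sigma)-\frac{\|\sigma\|_\nu^2}{128\gamma}\ge\sum_{t\in T}t\,m_t .
\]
The same argument applies to the negative levels. We exhaust both sets of levels and average the two inequalities.
\end{proof}

\begin{remark}\label{rem:finite}
Only finitely many fluxes are needed. By Lemma~\ref{lem:m}, the terms of \eqref{dplus} vanish for $|t|\ge8\gamma\Lambda(u_b-u_a)$. For bounded constraints, $\Lambda(u_b-u_a)\le c_F^2\|u_b-u_a\|_\infty$. Taking $\bb=0$ shows that the terms with $|t|\le t_0\in\mathbb T$ add up to at most $t_0\|u_b-u_a\|_{L^1}$. For fixed data and $\gamma$, one therefore obtains a guaranteed upper bound within $\varepsilon$ of $\delta_\zeta^\oplus(\gamma)$ from $O(\log(1/\varepsilon))$ fluxes. The problems for the individual levels are independent and do not involve the exact solution.
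\end{remark}

\section{A Posteriori Estimates for the Cost, the Control and the State}\label{sec:apost}

Let $\eta,\zeta\in V$ be arbitrary approximations of $y$ and $p$. We put $e_1=y(v_\zeta)-\eta$ and $e_2=p_\eta-\zeta$. Their energy norms are the dual norms of the two residuals. We compare
\[
 \err=\|y-\eta\|_\nu+\|p-\zeta\|_\nu\qquad\text{and}\qquad\res=\|e_1\|_\nu+\|e_2\|_\nu .
\]
For $\boldsymbol\tau,\boldsymbol\rho\in H(\dv,\Omega)$, integration by parts gives the standard bounds \cite{Rep}
\begin{align*}
 \|e_1\|_\nu&\le\R_1:=\|\nu^{-1/2}(\boldsymbol\tau-\nu\nabla\eta)\|+c_F\|f+v_\zeta+\dv\boldsymbol\tau\|,\\
 \|e_2\|_\nu&\le\R_2:=\|\nu^{-1/2}(\boldsymbol\rho-\nu\nabla\zeta)\|+c_F\|\eta-y_d+\dv\boldsymbol\rho\| .
\end{align*}
They are equalities for $\boldsymbol\tau=\nu\nabla y(v_\zeta)$ and $\boldsymbol\rho=\nu\nabla p_\eta$. The value of the Lagrange functional is
\[
 \mathcal L=\tfrac12\|\eta-y_d\|^2+\tfrac\lambda2\|v_\zeta-u_d\|^2+(f+v_\zeta,\zeta)-a(\eta,\zeta).
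\]

\begin{theorem}\label{thm:apost}
Let $\lambda\ge0$, $\gamma>0$ and $\delta\ge\delta_\zeta(\gamma)$. In particular, $\delta$ may be any upper bound of $\delta_\zeta^\oplus(\gamma)$. Then
\begin{equation}\label{cost}
 \mathcal L-\R_1\R_2-\frac{\R_2^2}{4\gamma}-\delta\le\J(u)\le\J(v_\zeta)\le\mathcal L+\R_1\R_2+\frac{c_F^2}2\R_1^2 .
\end{equation}
Moreover,
\begin{gather}
 \frac12\|y-y(v_\zeta)\|^2+\frac\lambda2\|u-v_\zeta\|^2+\frac\gamma2\|y-y(v_\zeta)\|_\nu^2
 \le\mathcal M^\oplus:=\frac{c_F^2}2\R_1^2+\frac{\R_2^2}{2\gamma}+\delta,\label{M}\\
 \err\le\mathcal E^\oplus:=\R_2+(1+c_F^2)\bigl(\R_1+\sqrt{2\mathcal M^\oplus/\gamma}\bigr).\label{E}
\end{gather}
\end{theorem}

\begin{proof}
Let $v\in\Uad$ and $e=y(v)-\eta=S(v-v_\zeta)+e_1$. As in \cite{Wol}, we expand the cost around $\eta$ and use $(\eta-y_d,e)=a(e_2,e)+(f+v,\zeta)-a(\eta,\zeta)$. Keeping all terms, we get
\[
 \J(v)=\mathcal L+\tfrac12\|e\|^2+a(e_1,e_2)+(e_2,v-v_\zeta)+D_\zeta(v).
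\]
The choice $v=v_\zeta$ gives the upper bound in \eqref{cost}. The sum of the last two terms is at least $-B_\zeta(e_2)\ge-\delta-\|e_2\|_\nu^2/(4\gamma)$, which gives the lower bound.

Now let $w=u-v_\zeta$ and $z=Sw$. By definition, $D_\zeta(u)+D_p(v_\zeta)=-(p-\zeta,w)$. Since $p-\zeta=S(z+e_1)+e_2$, we obtain
\begin{equation}\label{id}
 \|z\|^2+D_\zeta(u)+D_p(v_\zeta)=-(e_1,z)-a(e_2,z).
\end{equation}
On the left, $D_\zeta(u)\ge\gamma\|z\|_\nu^2-\delta$ and $D_p(v_\zeta)\ge\frac\lambda2\|w\|^2$. Young's inequality on the right yields \eqref{M}. Finally, \eqref{E} follows from
\begin{equation}\label{tri}
 \|y-\eta\|_\nu\le\|z\|_\nu+\|e_1\|_\nu,\qquad\|p-\zeta\|_\nu\le\|e_2\|_\nu+c_F^2\|y-\eta\|_\nu .\qedhere
\end{equation}
\end{proof}

For $\nu=1$, the minorant of \cite{Wol} is $\mathcal L-\R_1\R_2-c_F^2\R_2^2/\lambda$. In \eqref{cost}, the factor $c_F^2/\lambda$ is replaced by a free parameter, at the price $\delta$. We now show that this price is of the order of the squared error as long as $\gamma$ is a small enough fraction of the unknown weight $\gamma_p$.

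\begin{theorem}\label{thm:eff}
For all $\zeta\in V$ and $\gamma>0$,
\begin{equation}\label{stab}
 \delta_\zeta^\oplus(\gamma)\le2\delta_p(64\gamma)+\frac{\|p-\zeta\|_\nu^2}{128\gamma}.
\end{equation}
If $\gamma_p\ge\gamma_0>0$, then for all $\eta,\zeta\in V$
\[
 \err\le\inf\mathcal E^\oplus\le C\err ,
\]
where $C$ depends only on $c_F$ and $\gamma_0$. The infimum is taken over $\gamma$, $\boldsymbol\tau$, $\boldsymbol\rho$ and the fluxes that define $\delta$ as in Remark~\ref{rem:finite}.
\end{theorem}

\begin{proof}
Let $q=\zeta-p$. Both $B_\zeta(\cdot-\zeta)$ and $B_p(\cdot-p)$ are nonnegative, and they differ by an affine function. Hence their second differences agree, and for every $\gamma'>0$
\begin{align*}
 B_\zeta(\sigma)\le B_\zeta(\sigma)+B_\zeta(-\sigma)&=B_p(q+\sigma)+B_p(q-\sigma)-2B_p(q)\\
 &\le2\delta_p(\gamma')+\frac{\|\sigma\|_\nu^2+\|q\|_\nu^2}{2\gamma'} .
\end{align*}
Thus $\delta_\zeta(\gamma'/2)\le2\delta_p(\gamma')+\|q\|_\nu^2/(2\gamma')$. With $\gamma'=64\gamma$, Theorem~\ref{thm:rem} gives \eqref{stab}.

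Now let $\gamma_p\ge\gamma_0$, and let $w$ and $z$ be as in \eqref{id}. Then
$\gamma_0\|z\|_\nu^2\le D_p(v_\zeta)\le(q,w)\le\|q\|_\nu\|z\|_\nu$. Consequently,
\begin{equation}\label{low}
 \|e_1\|_\nu\le\|y-\eta\|_\nu+\gamma_0^{-1}\|q\|_\nu,\qquad
 \|e_2\|_\nu\le\|q\|_\nu+c_F^2\|y-\eta\|_\nu .
\end{equation}
Choose $\gamma=\gamma_0/64$ and the exact fluxes $\boldsymbol\tau$, $\boldsymbol\rho$. By \eqref{stab}, $\delta_\zeta^\oplus(\gamma)\le\|q\|_\nu^2/(2\gamma_0)$. Inserting this bound and \eqref{low} into \eqref{E} proves the claim.
\end{proof}

The assumption on $\gamma_p$ cannot be dropped from the comparison of error and residual.

\begin{theorem}\label{thm:nec}
Consider any family of problems with the same $\Omega$ and $\nu$, and the following statements, in which the constants are independent of the problem:
\begin{enumerate}
\item[(a)] $\kappa_p\le C$;
\item[(b)] $\res\le C\err$ for all approximations;
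\item[(c)] $\err\le C\res$ for all approximations.
\end{enumerate}
Then \textup{(a)} and \textup{(b)} are equivalent and imply \textup{(c)}. If $d\ge2$, all three are equivalent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:weight}, (a) means that $\gamma_p\ge\gamma_0>0$ uniformly. In this case (b) is \eqref{low}. Statement (c) follows from \eqref{id} with $D_p(v_\zeta)\ge\gamma_0\|z\|_\nu^2$, together with \eqref{tri}.

Assume (b), and take $\eta=y$ and $\zeta=p+\sigma$. Then $\|v_\zeta-u\|_*\le C\|\sigma\|_\nu$, so
\[
 B_p(\sigma)=-(\sigma,v_\zeta-u)-D_p(v_\zeta)\le C\|\sigma\|_\nu^2 .
\]
Hence $\gamma_p\ge1/(4C)$.

Assume (c) and $d\ge2$. The first step is the known passage from subregularity to growth, cf.\ \cite{AG}. Given $\sigma\in V$, let $\tilde v$ minimize $\J+(\sigma,\cdot)$ over $\Uad$. For $\eta=y(\tilde v)$ and $\zeta=p_\eta+\sigma$, we may take $v_\zeta=\tilde v$. Then $\res=\|\sigma\|_\nu$, and (c) gives $\|\tilde v-u\|_*\le C\|\sigma\|_\nu$. For every $v\in\Uad$,
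\[
 \J(v)-\J(u)\ge\J(v)-\J(\tilde v)\ge(\sigma,\tilde v-v)\ge-C\|\sigma\|_\nu^2-(\sigma,v-u).
\]
Maximizing over $\sigma$, we obtain
\begin{equation}\label{growth}
 \J(v)-\J(u)\ge\|v-u\|_*^2/(4C).
\end{equation}

Next, there is an $\varepsilon>0$, depending only on $C$, $\Omega$ and $\nu$, such that $\|Sw\|^2\le\|w\|_*^2/(4C)$ whenever $w$ is supported in a ball of radius $\varepsilon$. Otherwise there would be functions $w_n$ with $\|Sw_n\|_\nu=1$ and $\|Sw_n\|^2>1/(4C)$ whose supports shrink to a point $x_0\in\overline\Omega$. Every weak limit of $Sw_n$ in $V$ is $a$-orthogonal to $C_c^\infty(\Omega\setminus\{x_0\})$. This space is dense in $V$ for $d\ge2$, so the limit is zero. This contradicts the compactness of $V\subset L^2(\Omega)$.

Split $\Omega$ into $n$ measurable sets $\Omega_i$, each contained in such a ball, and put $w_i=\one_{\Omega_i}(v-u)$. The controls $u+w_i$ are admissible. By \eqref{gap} and \eqref{growth},
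\[
 D_p(v)=\sum_{i=1}^nD_p(u+w_i)\ge\frac1{8C}\sum_{i=1}^n\|w_i\|_*^2\ge\frac{\|v-u\|_*^2}{8Cn}.
\]
Thus $\gamma_p\ge1/(8Cn)$, which is (a).
\end{proof}

\section{The Case of a Vanishing Cost Parameter}\label{sec:limit}

In this section only $\lambda$ varies. We assume that $u_a,u_b,u_d\in L^\infty(\Omega)$ and that $u_b-u_a$ is bounded below by a positive constant. We write $u_\lambda$, $p_\lambda$ and $\gamma(\lambda)$ for the optimal control, the adjoint state and the best weight, and we put $E_t=\{|p_0|\le t\}$. Constants are independent of $t$ and $\lambda$. Recall that $S$ preserves positivity and maps $L^2(\Omega)$ boundedly into $C^{0,\alpha}(\overline\Omega)$ for some $\alpha\in(0,1)$, see \cite[Chapter~8]{GT}. By duality, the usual measure condition $|E_t|\le Ct$ implies
\begin{equation}\label{S}
 \|S\one_{E_t}\|\le Ct\qquad\forall\,t>0 .
\end{equation}

\begin{theorem}\label{thm:limit}
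Under \eqref{S}, there are $K,C>0$ such that
\[
 C^{-1}\le\gamma(\lambda)\,\sup_{t\ge K\lambda}\frac{\Lambda(\one_{E_t})}{t}\le C\qquad\forall\,\lambda>0 .
\]
\end{theorem}

\begin{proof}
Let $M=\max\{\|u_a-u_d\|_\infty,\|u_b-u_d\|_\infty\}$. The projection formula gives $v_\zeta=u_a$ where $\zeta>M\lambda$, and $v_\zeta=u_b$ where $\zeta<-M\lambda$. Put $w=u_\lambda-u_0$, $z=Sw$ and $q=p_\lambda-p_0=Sz$. Where $p_0>M\lambda$, either $w=0$, or $w>0$ and $p_\lambda\le M\lambda<p_0$. The case $p_0<-M\lambda$ is symmetric. Hence $wq\le0$ outside $E_{M\lambda}$, and
\[
 \|z\|^2=(w,q)\le C(\one_{E_{M\lambda}},S|z|)\le C\lambda\|z\| .
\]
It follows that $\|q\|_\infty\le C_1\lambda$. Put $K=M+C_1$.

For $\zeta=p_\lambda$ and $t>0$, the function $g_t+g_{-t}=v_{\zeta-t}-v_{\zeta+t}$ vanishes outside $E_{t+K\lambda}$. It is bounded by $\min\{u_b-u_a,2t/\lambda\}\le Ct/(t+K\lambda)$. Therefore
\[
 \kappa_\zeta\le C\sup_{t\ge K\lambda}\Lambda(\one_{E_t})/t .
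\]
Conversely, if $t\ge K\lambda$, then $|p_\lambda|+M\lambda\le2t$ on $E_t$. So $g_{3t}+g_{-3t}=u_b-u_a$ on $E_t$, and $\Lambda(\one_{E_t})\le Ct\kappa_\zeta$. Theorem~\ref{thm:weight} completes the proof.
\end{proof}

Sobolev's inequalities bound $\Lambda(\one_E)$ by a multiple of $|E|$, of $|E|\log(e|\Omega|/|E|)$ and of $|E|^{2/3}$ for $d=1,2,3$, respectively. Under the measure condition, Theorem~\ref{thm:limit} thus gives, for small $\lambda$,
\[
 \gamma(\lambda)\ge c\quad(d=1),\qquad
 \gamma(\lambda)\ge\frac{c}{|\log\lambda|}\quad(d=2),\qquad
 \gamma(\lambda)\ge c\lambda^{1/3}\quad(d=3).
\]
The last two orders are attained. For $\nu=1$, any smooth enough $p_0\in V$ is the adjoint state for $\lambda=0$ and $y_d=y(v_{p_0})+\Delta p_0$. Take $p_0=|x|^d(1-|x|^2)$ on the unit ball. The measure condition holds, and $E_t$ contains the ball of radius $t^{1/d}$. Testing with its capacitary potential gives $\Lambda(\one_{E_t})\ge ct|\log t|$ for $d=2$ and $\Lambda(\one_{E_t})\ge ct^{2/3}$ for $d=3$, for small $t$.

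So the measure condition does not ensure a uniform weight. The next criterion does, and it allows the switching set to meet the boundary.

\begin{proposition}\label{prop:geom}
Let $Z\subset\Gamma$ be closed, possibly empty, and put $\varrho=\min\{1,\operatorname{dist}(\cdot,Z)\}$. Suppose that $\varrho^{\beta-2}\in L^1(\Omega)$ for all $\beta>0$, as is the case if $d=2$ and $Z$ is finite. If $p_0\in W^{2,\infty}(\Omega)$ and $|p_0|+|\nabla p_0|^2\ge c_0\varrho^2$ with $c_0>0$, then $\inf_{\lambda\ge0}\gamma(\lambda)>0$.
\end{proposition}

\begin{proof}
The field $\boldsymbol n=\nabla p_0/(|\nabla p_0|^2+\varrho^2)$ satisfies $|\boldsymbol n|\le\varrho^{-1}$ and $|\nabla\boldsymbol n|\le C\varrho^{-2}$. At each point of $E_t$, either $t\ge c_0\varrho^2/2$ or $\boldsymbol n\cdot\nabla p_0\ge c_0/(c_0+2)$. Let $P$ be the truncation of $p_0$ to $[-2t,2t]$. Since $\boldsymbol n\cdot\nabla P\ge0$, we have $\one_{E_t}\le C(t\varrho^{-2}+\boldsymbol n\cdot\nabla P)$.

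Let $\omega=\phi^2$ with $\phi\in C_c^\infty(\Omega)$, or let $\omega=\varrho^\alpha$. In both cases $\omega\boldsymbol n\in W^{1,1}(\Omega)^d$. As $P$ is Lipschitz and vanishes on $\Gamma$, integration by parts gives
\[
 \int_{E_t}\omega\,dx\le Ct\int_\Omega\bigl(\omega\varrho^{-2}+|\nabla\omega|\varrho^{-1}\bigr)\,dx .
\]
For $\omega=\phi^2$, Hardy's inequality $\|\phi/\operatorname{dist}(\cdot,\Gamma)\|\le C\|\phi\|_\nu$, valid on Lipschitz domains, yields $\Lambda(\one_{E_t})\le Ct$. For $\omega=\varrho^\alpha$, the right-hand side is at most $Ct$. Since $|Sw|\le C\varrho^\alpha\|w\|$, this proves \eqref{S}. Theorem~\ref{thm:limit} now covers $\lambda>0$. For $\lambda=0$, we apply Theorem~\ref{thm:weight} with $g_{\pm t}\le C\one_{E_t}$.
\end{proof}

For example, on the unit square, $p_0=\sin(n\pi x_1)\sin(\pi x_2)$ satisfies the hypotheses for every $n\ge1$, with $Z=\{0,\frac1n,\dots,1\}\times\{0,1\}$. The majorant of Theorem~\ref{thm:eff} is then efficient uniformly in $\lambda\ge0$, although $|E_t|$ is of order $t|\log t|$ and the measure condition fails. In contrast, $p_0=\sin(2\pi x_1)\sin(2\pi x_2)$ has a critical zero inside the square. There $E_t$ contains a disc of radius $c\sqrt t$, so $\Lambda(\one_{E_t})\ge ct|\log t|$ for small $t$, and $\gamma(0)=0$. By Theorem~\ref{thm:nec}, the residuals are then neither reliable nor efficient for general approximations at $\lambda=0$.

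\section{Conclusions}\label{sec:concl}

The term that the functional estimates of \cite{Wol} discard by its sign can take over the role of the cost parameter. Its strength is measured, with optimal universal constants, by the response of the projection formula to constant shifts of the adjoint state. The remainder needed for a larger weight can be bounded by additional fluxes, without loss beyond a factor $32$ in the weight. The resulting estimates are guaranteed for every $\lambda\ge0$. Their efficiency was proved for a positive best weight and optimal fluxes. We have not studied local reconstructions of the additional fluxes, and we have not carried out numerical tests.

\end{document}
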